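\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\newcommand{\R}{\mathbb R}

\title{Muon with a Spectral Tilt: Polylogarithmic Iteration Counts\\ from the Identity for a Class of Linear Elliptic Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Muon-type optimizers are used in scientific machine learning in the hope that acting on the singular modes of the gradient removes the stiffness of differential operators. We prove that this happens for a class of linear elliptic problems. The method replaces the Muon direction $UV^\top$ by $U\Sigma^\delta V^\top$ with a small $\delta>0$, and it stores no momentum and no preconditioner. We consider quadratic losses in an $n\times n$ matrix whose Hessian commutes with transposition and is comparable, in two explicit senses, with a Kronecker sum of condition number at most $\kappa$. From a suitable multiple of the identity, a geometric warm-up and decay of the learning rate reach accuracy $\varepsilon$ in $O(\log\kappa\,\log(n\kappa/\varepsilon))$ iterations for symmetric data. A Chebyshev schedule needs $O(\sqrt{\log\kappa}\,\log(n\kappa/\varepsilon))$ iterations for arbitrary data. The class contains the Poisson energy, its physics-informed residual loss, fractional Laplacians and certain nonseparable operators. On the Poisson problem, Adam and conjugate gradients can need $\Omega(n)$ iterations from the same start, while the square-root rule with a constant step needs $O(\log\log(n/\varepsilon))$ for symmetric data. For exact Kronecker sums whose factors have comparable spectra, we also obtain a rate independent of $\kappa$ from almost every start, after a warm-up whose length we do not bound.
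\end{abstract}

\section{Introduction}

Losses built from partial differential equations become harder to minimize as the resolution grows. With $n$ grid points per direction, the Poisson energy has condition number of order $n^2$. The residual loss used by physics-informed neural networks~\cite{raissi} has condition number of order $n^4$. Classical solvers remove this stiffness with a preconditioner built from the operator. A general-purpose optimizer is given only gradients.

Muon~\cite{muon,bernstein} updates a matrix parameter along the singular vectors of its gradient. Lu, Zhang and Lin~\cite{specmuon} proposed giving each singular mode its own step size, with the aim of controlling the stiff components of physics-informed losses. Their optimizer, SpecMuon, dissipates a modified energy and performs well in their experiments. The linear rate in their analysis is proportional to the inverse condition number, however, so it deteriorates under mesh refinement like that of gradient descent. This leaves open the question behind the method: \emph{can reweighting the singular values of the gradient remove the stiffness of a differential operator?}

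We show that it can. The reweighting is a slight tilt of Muon in favor of large singular values, $\sigma\mapsto\sigma^\delta$ with $\delta$ of order $1/\log\kappa$. While the learning rate grows, the iteration acts as a nonlinear power method, and the iterate settles into an oscillation about the minimizer. In the two-dimensional examples, the gradient of this oscillation is comparable with a one-dimensional stiffness matrix. The derivative of the spectral map at such a matrix is, up to a logarithm, a multiple of the inverse of the two-dimensional operator. The oscillation therefore preconditions the rest of the error, and it keeps doing so while a decaying learning rate shrinks it to zero.

All results concern strongly convex quadratic losses with exact gradients and exact arithmetic. The contributions are the following.
\begin{itemize}
\item \textbf{Polylogarithmic iteration counts.} Suppose that the Hessian commutes with transposition and satisfies the comparison conditions (A1)--(A2) of Section~\ref{sec:analysis}. From a suitable multiple of the identity, predetermined learning rates give accuracy $\varepsilon$ in $O(\log\kappa\log(n\kappa/\varepsilon))$ steps for symmetric data (Theorem~\ref{thm:main}). A Chebyshev schedule gives $O(\sqrt{\log\kappa}\log(n\kappa/\varepsilon))$ steps for arbitrary data (Theorem~\ref{thm:general}). For Lyapunov equations with symmetric data, a doubly logarithmic number of steps suffices (Theorem~\ref{thm:sqrt}).
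\item \textbf{Stability and generic starts.} For every positive definite Hessian, every start and every constant learning rate, a modified energy decreases and the midpoints of consecutive iterates converge (Theorem~\ref{thm:energy}). For Kronecker sums whose factors have comparable spectra, almost every start leads to a rate independent of the condition number, after a finite but unquantified warm-up (Theorem~\ref{thm:generic}).
\item \textbf{Model problems and separations.} We verify (A1)--(A2) with mesh-independent constants for three families of operators. On the Poisson problem, entrywise methods such as Adam can need $\Omega(n)$ steps from the same start. So can every mode-wise method started from zero (Section~\ref{sec:models}).
\end{itemize}

Section~2 fixes notation and discusses earlier work. Section~3 gives the method and its analysis, Section~4 treats the model problems, and Section~5 states what remains open.

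\section{Background and Related Work}

We minimize
\[
f(W)=\tfrac12\langle W,\cH W\rangle-\langle F,W\rangle,\qquad W\in\R^{n\times n},
\]
where $\cH$ is self-adjoint and positive definite for the Frobenius inner product and $F\ne0$. We write $W_*=\cH^{-1}F$ and $f_*=f(W_*)$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and
\[
|Z|:=\langle Z,\cH^{-1}Z\rangle^{1/2},\qquad\text{so that}\qquad f(W)-f_*=\tfrac12|\nabla f(W)|^2 .
\]
For $0<\varepsilon\le\frac12$, an \emph{$\varepsilon$-solution} is a matrix with $f(W)-f_*\le\varepsilon^2(f(0)-f_*)$, that is, $|\nabla f(W)|\le\varepsilon|F|$.

\subsection{Muon and mode-wise updates}

Let $G=U\Sigma V^\top=\sum_i\sigma_iu_iv_i^\top$ be the gradient. A mode-wise update subtracts $\sum_{\sigma_i>0}\eta_iu_iv_i^\top$ from $W$. Muon without momentum takes all $\eta_i$ equal. SpecMuon computes them from scalar auxiliary variables, a device that originates in~\cite{shen}. We use the power rule
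\[
\phi(G):=U\Sigma^\delta V^\top=\nabla\Psi(G),\qquad
\Psi(G):=\frac1{1+\delta}\sum_i\sigma_i^{1+\delta},\qquad 0<\delta<1 .
\]
The function $\Psi$ is $C^1$ and strictly convex. This direction is not new. It is steepest descent in a Schatten norm and an instance of dual space preconditioning~\cite{maddison}, and such reweightings are studied in~\cite{shumaylov}.

The map $\phi$ is real analytic on invertible matrices. Its derivative follows from the Daleckii--Krein formula~\cite{bhatia,higham}, applied to the symmetric dilation of $G$. In the coordinates $U^\top ZV$, the operator $D\phi(G)$ multiplies the $(i,j)$ entries of the symmetric and antisymmetric parts by
\begin{equation}\label{eq:dk}
\frac{\sigma_i^\delta-\sigma_j^\delta}{\sigma_i-\sigma_j}
\qquad\text{and}\qquad
\frac{\sigma_i^\delta+\sigma_j^\delta}{\sigma_i+\sigma_j},
\end{equation}
respectively. The first quotient means $\delta\sigma_i^{\delta-1}$ when $\sigma_i=\sigma_j$.

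\subsection{Conditioning, oscillation and Kronecker sums}

Ma, Huang, Chi and Chen~\cite{ma} proved rates independent of the condition number for simplified Muon on matrix factorization and linear in-context learning, where the dynamics split into scalar recursions. Muon is also free of conditioning on least squares if it is whitened with the known input covariance~\cite{sengupta}. Gonon, Mu\c{s}at and Boumal~\cite{gonon} and Jawanpuria, Garai and Mishra~\cite{jawanpuria} analyze spectral updates on quadratics whose Hessian multiplies $W$ from one side. A differential operator on a product domain has a different structure. Its model is the Kronecker sum
\[
\cL_AZ:=\tfrac12(AZ+ZA),
\]
and the error need not share singular vectors with $A$. We know of no earlier polylogarithmic iteration bound for a memoryless spectral optimizer on such problems.

Several ingredients are borrowed. It is classical that derivatives of matrix roots and polar factors solve Sylvester equations~\cite{higham}, and that a separable operator preconditions a nonseparable one~\cite{concus}. The idea that oscillation lets an optimizer adapt to curvature is due to Cohen et al.~\cite{cohen}, who developed it for RMSProp through a time-averaged model. Our warm-up is a relaxed form of Boyd's power method~\cite{boyd}. The modified energy resembles the period-two Lyapunov functions of~\cite{marcus}, and Chebyshev step sizes go back to Young~\cite{young}. The proof of Theorem~\ref{thm:generic} adapts the saddle-avoidance argument of~\cite{lee}, and its critical points have the sorting structure found by Brockett~\cite{brockett}.

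\section{Methodology}

\subsection{Tilted Muon algorithm}

We parametrize the learning rates by an amplitude $c>0$ and relative steps $s_k>0$, $s_k\ne1$, all fixed in advance.

\begin{algorithm}[h]
\caption{Tilted Muon}\label{alg}
\begin{algorithmic}[1]
\Require start $W_0$, exponent $\delta$, amplitude $\alpha_0=c$, relative steps $s_0,s_1,\dots$
\For{$k=0,1,\dots$}
\State Compute $G_k=\nabla f(W_k)$ and its SVD $U\Sigma V^\top$
\State $W_{k+1}\gets W_k-\eta_k\,U\Sigma^\delta V^\top$, where $\eta_k=s_k|\alpha_k|^{1-\delta}$
\State $\alpha_{k+1}\gets(1-s_k)\alpha_k$
\EndFor
\end{algorithmic}
\end{algorithm}

The basic schedule is
\begin{equation}\label{eq:schedule}
s_k=3\quad(k<N),\qquad s_k=2-\theta\quad(k\ge N).
\end{equation}
The learning rate then grows by the factor $2^{1-\delta}$ per step during the warm-up and shrinks by $(1-\theta)^{1-\delta}$ per step during the decay. A constant learning rate corresponds to $s_k=2$.

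Since $\phi$ is odd and homogeneous of degree $\delta$, the rescaled gradient $Y_k:=G_k/\alpha_k$ satisfies $\eta_k\phi(G_k)=s_k\alpha_k\phi(Y_k)$. Substituting into $G_{k+1}=G_k-\eta_k\cH\phi(G_k)$ gives
\begin{equation}\label{eq:rescaled}
Y_{k+1}=S_{t_k}(Y_k),\qquad S_t(Y):=Y+t\,\bigl(T(Y)-Y\bigr),\qquad T:=\cH\circ\phi,\qquad t_k:=\frac{s_k}{s_k-1}.
\end{equation}
Moreover $f(W_k)-f_*=\frac12\alpha_k^2|Y_k|^2$. It is therefore enough to keep $Y_k$ bounded while $\alpha_k$ decays quickly.

\subsection{Computational efficiency}

Each step uses one gradient and one SVD, and only $W_k$ and one scalar are carried forward. Our bounds count these steps. An SVD costs $O(n^3)$ operations, so the method does not compete with multigrid as a Poisson solver. The results describe what a Muon-type optimizer achieves without being told the operator or its eigenbasis.

\subsection{Analysis of the algorithm}\label{sec:analysis}

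The first result needs no structure. Define the modified energy and the Bregman divergence
\[
\mathcal E(Y):=\tfrac12|Y|^2-\Psi(Y),\qquad
D_\Psi(Y',Y):=\Psi(Y')-\Psi(Y)-\langle\phi(Y),Y'-Y\rangle\ge0 .
\]
Since $1+\delta<2$, the sublevel sets of $\mathcal E$ are compact.

\begin{theorem}[Modified energy law]\label{thm:energy}
For every positive definite $\cH$ and every $W_0$,
\begin{equation}\label{eq:energy}
\mathcal E(Y_{k+1})-\mathcal E(Y_k)=-\Bigl(\frac12-\frac1{s_k}\Bigr)|Y_{k+1}-Y_k|^2-D_\Psi(Y_{k+1},Y_k).
\end{equation}
For every constant learning rate $\eta>0$, the quantity $f(W_k)-\frac\eta2\Psi(G_k)$ is nonincreasing and $\frac12(W_k+W_{k+1})\to W_*$.
\end{theorem}

\begin{proof}
In the inner product associated with $|\cdot|$, the gradient of $\mathcal E$ at $Y_k$ is $Y_k-T(Y_k)=-(Y_{k+1}-Y_k)/t_k$. Expanding $\mathcal E$ at $Y_k$ and using $1/t_k=1-1/s_k$ gives \eqref{eq:energy}.

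For a constant learning rate take $s_k=2$ and $2c^{1-\delta}=\eta$. Then $c^2\mathcal E(Y_k)=f(W_k)-f_*-\frac\eta2\Psi(G_k)$ is nonincreasing. Hence $(Y_k)$ is bounded and $D_\Psi(Y_{k+1},Y_k)\to0$. Strict convexity and compactness give $Y_{k+1}-Y_k\to0$. As $\alpha_k=(-1)^kc$, this says $G_k+G_{k+1}\to0$.
\end{proof}

For the quantitative results put $A:=\cH I$, the Hessian applied to the identity matrix, and
\[
\|Z\|_A:=\|A^{-1/2}ZA^{-1/2}\| .
\]
We assume the following with constants $K\ge1$ and $\kappa\ge2$.
\begin{enumerate}
\item[(A1)] \textbf{Symmetry and ellipticity.} $\cH(Z^\top)=(\cH Z)^\top$ for all $Z$, $\ I\preceq A\preceq\kappa I$, and $K^{-1}\cL_A\preceq\cH\preceq K\cL_A$.
\item[(A2)] \textbf{Regularity.} $\|\cH Z\|_A\le K\|A^{1/2}ZA^{-1/2}\|$ for all symmetric $Z$.
\end{enumerate}
Both hold with $K=1$ for $\cH=\cL_A$ whenever $I\preceq A\preceq\kappa I$. For a second-order operator, (A2) says that $\cH$ takes kernels bounded on $H^1_0$ to kernels bounded from $H^1_0$ to $H^{-1}$.

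The eigenvalues $a_i$ of $A$ satisfy $1/(a_ia_j)\le2/(a_i+a_j)\le\kappa/(a_ia_j)$. With (A1) this gives
\begin{equation}\label{eq:norms}
K^{-1/2}\|Z\|_A\le|Z|\le\sqrt{K\kappa n}\,\|Z\|_A,\qquad K^{-1}\preceq\cH\preceq K\kappa .
\end{equation}
Until the end of the proof of Theorem~\ref{thm:general}, we assume (A1)--(A2) and
\begin{equation}\label{eq:delta}
\ell:=\log(8\kappa),\qquad 0<\delta\le\frac1{24K\ell},\qquad\theta:=\frac{\delta}{2K}.
\end{equation}
We work in the convex set
\[
\cB:=\{Y=Y^\top:\ \|Y-A\|_A\le\tfrac12\}=\{Y=Y^\top:\ \tfrac12A\preceq Y\preceq\tfrac32A\},
\]
on which $\phi(Y)=Y^\delta$. The warm-up will be controlled in the norm $\|\cdot\|_A$ and the decay in the norm $|\cdot|$.

\begin{lemma}[Positivity and contraction during warm-up]\label{lem:warm}
The map $T$ has a fixed point $Y_*\in\cB$ with $\|Y_*-A\|_A\le\frac16$. The warm-up map $S_{3/2}$ sends $\cB$ into itself, and for $Y\in\cB$,
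\[
|S_{3/2}^k(Y)-Y_*|\le\sqrt{K\kappa n}\,(3/4)^k .
\]
\end{lemma}

\begin{proof}
For $Y,Y'\in\cB$, the integral representation of the fractional power gives
\[
Y^\delta-Y'^\delta=\frac{\sin\pi\delta}{\pi}\int_0^\infty\tau^\delta(Y+\tau)^{-1}(Y-Y')(Y'+\tau)^{-1}\,d\tau .
\]
Since $Y+\tau\succeq(\frac12+\frac\tau\kappa)A$, we have $\|A^{1/2}(Y+\tau)^{-1}A^{1/2}\|\le\min(2,\kappa/\tau)$. Also
\[
\|A^{1/2}(Y'+\tau)^{-1}A^{-1/2}\|\le\|A^{1/2}Y'^{-1/2}\|\,\|(Y'+\tau)^{-1}\|\,\|Y'^{1/2}A^{-1/2}\|\le\frac{\sqrt3}{\tau+\frac12}.
\]
Splitting the integral at $\tau=\kappa$ and using $\kappa^\delta\le e^{1/24}$, we obtain
\[
\|A^{1/2}(Y^\delta-Y'^\delta)A^{-1/2}\|
\le\sqrt3\,\delta\kappa^\delta\Bigl(2\log(2\kappa+1)+\frac1{1-\delta}\Bigr)\|Y-Y'\|_A
\le4\delta\ell\,\|Y-Y'\|_A .
\]
By (A2) and \eqref{eq:delta}, $T$ is $\frac16$-Lipschitz on $\cB$ for $\|\cdot\|_A$. Furthermore
\[
\|T(A)-A\|_A=\|\cH(A^\delta-I)\|_A\le K(\kappa^\delta-1)\le2K\delta\ell\le\tfrac1{12}.
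\]
Thus $\|T(Y)-A\|_A\le\frac16$ on $\cB$, and $T(Y)$ is symmetric by (A1). Banach's theorem gives $Y_*$.

Finally, $S_{3/2}(Y)-A=\frac32(T(Y)-A)-\frac12(Y-A)$ has norm at most $\frac12$, and $S_{3/2}$ is $\frac34$-Lipschitz on $\cB$. The set $\cB$ has diameter $1$, so \eqref{eq:norms} gives the stated bound.
\end{proof}

\begin{lemma}[The oscillation is a preconditioner]\label{lem:spec}
For $Y\in\cB$, the operator $DT(Y)=\cH D\phi(Y)$ is self-adjoint for $|\cdot|$ and preserves symmetric and antisymmetric matrices. Its spectrum lies in $[\theta,\frac18]$ on the former and in $[\frac1{2K},3K]$ on the latter.
\end{lemma}

\begin{proof}
Self-adjointness holds because $D\phi=\nabla^2\Psi$. Invariance follows from \eqref{eq:dk} and (A1). Since $\frac12\cL_A\preceq\cL_Y\preceq\frac32\cL_A$,
\begin{equation}\label{eq:compare}
\tfrac2{3K}\,\cH^{-1}\preceq\cL_Y^{-1}\preceq2K\,\cH^{-1}.
\end{equation}
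The eigenvalues $y_i$ of $Y$ lie in $[\frac12,\frac32\kappa]$, so $y_i^\delta\in[0.95,1.05]$. In an eigenbasis of $Y$, the operator $\cL_Y^{-1}$ multiplies entries by $2/(y_i+y_j)$.

Put $u=\log(y_i/y_j)$, so that $|u|\le\ell$. By the mean value theorem, for some $\xi$ between $y_i$ and $y_j$,
\[
\frac{y_i^\delta-y_j^\delta}{y_i-y_j}\cdot\frac{y_i+y_j}2=\delta\,\xi^\delta\,\frac u2\coth\frac u2\in[0.95\,\delta,\ 1.05\,\delta\ell].
\]
Here we used $1\le x\coth x\le1+|x|$ and $\ell\ge2$. For the antisymmetric multiplier in \eqref{eq:dk}, the corresponding ratio is $(y_i^\delta+y_j^\delta)/2\in[0.95,1.05]$. Combining these ranges with \eqref{eq:compare} and \eqref{eq:delta} proves the lemma.
\end{proof}

\begin{theorem}[Dissipation of the original energy and polylogarithmic complexity]\label{thm:main}
Assume (A1), (A2) and \eqref{eq:delta}, and let $F$ be symmetric. Run Algorithm~\ref{alg} from $W_0=cI$, where $c\ge2\|F\|$, with the schedule \eqref{eq:schedule} and $N=\lceil4\log(5K\sqrt{\kappa n}/\theta)\rceil$. Then $f(W_N)-f_*\le2K\kappa n\,4^Nc^2$, and
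\[
f(W_{k+1})-f_*\le(1-\theta/2)^2\,\bigl(f(W_k)-f_*\bigr)\qquad\text{for all }k\ge N .
\]
With $\delta=1/(24K\ell)$ and $c=2\|F\|$, an $\varepsilon$-solution is reached in
\[
O\Bigl(K^2\log\kappa\,\log\frac{Kn\kappa}{\varepsilon}\Bigr)
\]
iterations, with an absolute implied constant.
\end{theorem}

\begin{proof}
We have $Y_0=A-F/c\in\cB$, because $\|F\|_A\le\|F\|$. By Lemma~\ref{lem:warm}, $Y_N\in\cB$ and
\[
|Y_N-Y_*|\le r:=\frac{\theta}{5\sqrt K}.
\]
The bound on $f(W_N)$ follows from $|\alpha_N|=2^Nc$, $\|Y_N\|_A\le\frac32$ and \eqref{eq:norms}.

By \eqref{eq:norms}, every symmetric $Y$ with $|Y-Y_*|\le r$ satisfies $\|Y-A\|_A\le\frac16+\frac\theta5$, so this ball lies in $\cB$. Let $s=2-\theta$ and $t=s/(s-1)$. By Lemma~\ref{lem:spec}, at every point of $\cB$ the eigenvalues of $DS_t$ on symmetric matrices have the form
\[
1+t(\lambda-1)=\frac{s\lambda-1}{1-\theta},\qquad\theta\le\lambda\le\tfrac18 .
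\]
They have modulus at most $1$, since $\theta\le s\lambda\le\frac14$. As $DS_t$ is self-adjoint and $\cB$ is convex, $S_t$ is nonexpansive on $\cB$ for $|\cdot|$. It fixes $Y_*$, so $|Y_k-Y_*|\le r$ for all $k\ge N$.

By \eqref{eq:norms}, $|Y_*|\ge5/(6\sqrt K)$, so $r\le\theta|Y_*|/4$. Therefore
\[
\frac{|G_{k+1}|}{|G_k|}=(1-\theta)\frac{|Y_{k+1}|}{|Y_k|}\le(1-\theta)\frac{1+\theta/4}{1-\theta/4}\le1-\frac\theta2 .
\]
The iteration count follows from $1/\theta=48K^2\ell$, $N=O(\log(Kn\kappa))$ and $\|F\|^2\le K\kappa|F|^2$.
\end{proof}

\begin{remark}
The sign of the tilt matters in this proof. For Muon, $\delta=0$ and the first multiplier in \eqref{eq:dk} vanishes, so the oscillation does not act on symmetric errors. For a rule that decreases with $\sigma$, that multiplier is negative. We make no claim about either case. If $F\succ0$, the start $cI$ is the result of one plain Muon step of length $c$ from $W=0$.
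\end{remark}

For nonsymmetric data, $DT(Y_*)$ may have relevant eigenvalues above $1$, and then $Y_*$ is unstable under \eqref{eq:schedule}. We use instead a Chebyshev polynomial that has an extremum exactly at $1$. To first order, the oscillation then decays no faster over a cycle than any perturbation of it.

\begin{theorem}[Arbitrary data]\label{thm:general}
Assume (A1) and (A2), and let $1/\delta$ be the least odd integer that is at least $24K\ell$. There are an amplitude $c$ and positive learning rates, depending only on $n,\kappa,K,\varepsilon$ and $\|F\|_F$, for which Algorithm~\ref{alg} started at $cI$ reaches an $\varepsilon$-solution in
\[
O_K\Bigl(\sqrt{\log\kappa}\,\log\frac{n\kappa}{\varepsilon}\Bigr)
\]
iterations.
\end{theorem}

\begin{proof}
\emph{The cycle.} Put $j=\lceil4\sqrt K\rceil$ and $\lambda_+=\theta+(1-\theta)/\sin^2(\pi/2j)$, so that $3K\le\lambda_+\le25K$. Let $d$ be the least multiple of $j$ with $d^2\ge\lambda_+/\theta$. Then $d=O_K(\sqrt\ell)$. With $\mathsf T_d$ the Chebyshev polynomial, define
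\[
\Pi(\lambda)=\frac{\mathsf T_d(z(\lambda))}{\mathsf T_d(z(0))},\qquad z(\lambda)=1-2\,\frac{\lambda-\theta}{\lambda_+-\theta}.
\]
We have $z(1)=\cos(\pi/j)$, hence $|\mathsf T_d(z(1))|=1$. Also $\mathsf T_d(z(0))\ge1+2d^2\theta/\lambda_+\ge3$. Thus
\begin{equation}\label{eq:cheb}
\max_{[\theta,\lambda_+]}|\Pi|=|\Pi(1)|\le\tfrac13 .
\end{equation}
Let $r_1,\dots,r_d$ be the roots of $\Pi$. One cycle consists of the relative steps $s_i=1/r_i$, and it multiplies $\alpha_k$ by $\Pi(1)$. Here $t_i=1/(1-r_i)$. Markov's inequality bounds $|\Pi'|$ on $[\theta,\lambda_+]$ by $2d^2|\Pi(1)|/(\lambda_+-\theta)$, so $|t_i|\le d^2$. The schedule consists of $N$ steps with $s_k=3$ followed by $J$ cycles, with $N$ and $J$ chosen below.

\emph{Smoothness near $\cB$.} Put $m=1/\delta$ and $M=128\kappa m^2(K\kappa)^{3/2}$. Let $\mathcal U$ be the convex set of all matrices within $|\cdot|$-distance $1/M$ of $\cB$. Their singular values lie in $[\frac14,2\kappa]$. By \eqref{eq:dk}, $D\phi$ has norm at most $4$ on $\mathcal U$ with respect to $\|\cdot\|_F$.

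The inverse of $\phi$ is $X\mapsto(XX^\top)^{(m-1)/2}X$, a product of $m$ factors. On $\phi(\mathcal U)$ its second derivative has norm at most $m^2\|X\|^{m-2}\le2\kappa m^2$. Hence $D^2\phi$ has norm at most $4^3\cdot2\kappa m^2$. By \eqref{eq:norms}, $DT$ is $M$-Lipschitz on $\mathcal U$ for $|\cdot|$. Lemma~\ref{lem:spec} now shows that $T$ is $4K$-Lipschitz on $\mathcal U$. So on $\mathcal U$ the map $S_{3/2}$ is $7K$-Lipschitz, and each $S_{t_i}$ is $b$-Lipschitz with $b=6Kd^2$.

\emph{One cycle.} Let $\Lambda=DT(Y_*)$. If $|Z|\le1/M$, then
\[
S_{t_i}(Y_*+Z)-Y_*=\bigl(1+t_i(\Lambda-1)\bigr)Z+\zeta,\qquad|\zeta|\le\tfrac12d^2M|Z|^2 .
\]
The product of the $d$ linear factors is $\Pi(\Lambda)/\Pi(1)$. It has norm at most $1$ by Lemma~\ref{lem:spec} and \eqref{eq:cheb}.

Suppose a cycle starts at distance $e\le1/(Mb^d)$ from $Y_*$. After $i$ steps the distance is at most $b^ie$, and at the end of the cycle it is at most
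\[
e+\sum_{i=0}^{d-1}b^{\,d-1-i}\cdot\tfrac12d^2Mb^{2i}e^2\le e+Be^2,\qquad B:=Mb^{2d}.
\]
By induction, a distance of at most $1/(4BJ)$ stays at most $1/(2BJ)$ at the ends of $J$ cycles, since each cycle adds at most $1/(4BJ^2)$.

\emph{Warm-up and conclusion.} Choose
\[
N=\bigl\lceil4\log\bigl(8BJ\sqrt{K\kappa n}\bigr)\bigr\rceil,\qquad c=8BJ\,(7K)^N\sqrt K\,\|F\|_F .
\]
By Lemma~\ref{lem:warm}, the reference orbit $\bar Y_k=S_{3/2}^k(A)$ stays in $\cB$ and satisfies $|\bar Y_N-Y_*|\le1/(8BJ)$. Since $|Y_0-A|\le\sqrt K\|F\|_F/c$, induction gives $Y_k\in\mathcal U$ and $|Y_k-\bar Y_k|\le(7K)^{k-N}/(8BJ)$ for $k\le N$. Hence $|Y_N-Y_*|\le1/(4BJ)$, and
\[
|G_{N+dJ}|\le2^Nc\,3^{-J}(|Y_*|+1)\le3\sqrt{K\kappa n}\;2^Nc\,3^{-J}.
\]
We have $\log B=O_K(\ell)$, so $N$ and $\log(2^Nc/\|F\|_F)$ are both $O_K(\log(n\kappa)+\log J)$. Also $\|F\|_F\le\sqrt{K\kappa}\,|F|$. The right side is therefore at most $\varepsilon|F|$ for $J=\lceil C_K\log(n\kappa/\varepsilon)\rceil$ with $C_K$ large enough. The total number of steps is $N+dJ$.
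\end{proof}

For an exact Lyapunov operator, the square-root rule converges quadratically on symmetric data, and no schedule is needed.

\begin{theorem}[Quadratic convergence at a constant learning rate]\label{thm:sqrt}
Let $\cH W=LW+WL$ with $L$ symmetric and $I\preceq L\preceq\kappa I$, and let $F$ be symmetric. Put $N=2\lceil\log_2\log_2(4\kappa)\rceil$ and $c=2\cdot3^N\kappa\|F\|_F$. Take $\delta=\frac12$, $W_0=cI$ and $W_{k+1}=W_k-\sqrt{2c}\,\phi(G_k)$. Then
\[
\bigl\|\nabla f\bigl(\tfrac12(W_k+W_{k+1})\bigr)\bigr\|\le c\,2^{-2^{k-N}}\qquad\text{for all }k>N .
\]
In particular, the midpoint is an $\varepsilon$-solution after $O(\log\log(n\kappa/\varepsilon))$ iterations.
\end{theorem}

\begin{proof}
Here we normalize by $Y_k=(-1)^kG_k/(2c)$, so $Y_0=L-F/(2c)$. While $Y_k\succ0$, put $X_k=Y_k^{1/2}$. The iteration becomes
\begin{equation}\label{eq:square}
Y_{k+1}=LX_k+X_kL-X_k^2=L^2-(X_k-L)^2 .
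\end{equation}
Let $\bar Y_k,\bar X_k$ be the orbit with $\bar Y_0=L$. On an eigenvector of $L$ with eigenvalue $\lambda$, the matrix $\bar X_k$ acts as $\lambda y_k$, where $y_0=\lambda^{-1/2}$ and $y_{k+1}^2=y_k(2-y_k)$. Thus
\[
\sqrt{y_k}\le y_{k+1}\le1,\qquad 1-y_{k+1}\le(1-y_k)^2 .
\]
It follows that $\bar X_k\succeq I$, $y_k\ge\kappa^{-2^{-k-1}}$, $y_{N/2}\ge\frac12$ and $1-y_N\le1/(4\kappa)$. Hence $\|\bar X_N-L\|\le\frac14$.

Let $e_k=\|Y_k-\bar Y_k\|_F$ and $Z=X_k-\bar X_k$. Then $X_kZ+Z\bar X_k=Y_k-\bar Y_k$. Using an eigenbasis of $X_k$ on the left and one of $\bar X_k$ on the right, we get $\|Z\bar X_k\|_F\le e_k$. So $\|Z\|_F\le e_k$ and $\|LZ\|_F=\|ZL\|_F\le\kappa^{2^{-k-1}}e_k$. By \eqref{eq:square}, $e_{k+1}\le3\kappa^{2^{-k-1}}e_k$. Inductively, $e_k\le3^N\kappa e_0=\frac14$ and $Y_k\succ0$ for $k\le N$. Therefore $\Delta_k:=X_k-L$ satisfies $\|\Delta_N\|\le\frac12$.

If $\|\Delta_k\|\le\frac12$, then $Y_{k+1}\succ0$ and $X_{k+1}\Delta_{k+1}+\Delta_{k+1}L=-\Delta_k^2$. Thus
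\[
\Delta_{k+1}=-\int_0^\infty e^{-\tau X_{k+1}}\Delta_k^2\,e^{-\tau L}\,d\tau,\qquad\|\Delta_{k+1}\|\le\|\Delta_k\|^2 .
\]
The gradient at the midpoint is $(-1)^kc\,(\Delta_k^2-\Delta_{k-1}^2)$. Both squares are positive semidefinite, so its norm is at most $c\|\Delta_{k-1}\|^2\le c\,2^{-2^{k-N}}$.
\end{proof}

The identity start matches the left and right eigenbases in advance. For exact Kronecker sums, the warm-up finds such a matching from almost every start, even if the two factors have unrelated eigenbases.

\begin{theorem}[Almost every start]\label{thm:generic}
Let $\cH W=PW+WQ$, where $P,Q\succ0$ are symmetric with increasingly ordered eigenvalues $p_i,q_i$ satisfying $R^{-1}\le p_i/q_i\le R$. Take $\delta=\frac13$, $\theta=1/(3+3R)$, any $c>0$ and any $F$. For Lebesgue-almost every $W_0$ there is a finite $N_0$ such that the schedule \eqref{eq:schedule} with any $N\ge N_0$ gives
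\[
f(W_k)-f_*\le2(1-\theta)^{2(k-N)}\bigl(f(W_N)-f_*\bigr)\qquad\text{for all }k\ge N .
\]
\end{theorem}

\begin{proof}
Write $X=\phi(Y)$, so that $Y=\psi(X):=XX^\top X$. The critical points of $\mathcal E$ are given by $\psi(X)=\cH X$. Call such a point \emph{stable} if $D\psi(X)\succeq\cH$.

\emph{Critical points.} In singular bases of $X=\operatorname{diag}(x_i)$, criticality gives $P_{ij}x_j+x_iQ_{ij}=0=P_{ij}x_i+x_jQ_{ij}$ for $i\ne j$. Hence $P_{ij}=Q_{ij}=0$ when $x_i\ne x_j$. On a block with common value $x>0$ we have $P+Q=x^2I$, so one rotation diagonalizes both. On the zero block the two bases can be rotated separately.

We may thus take $P,Q,X$ diagonal, with entries $\hat p_i,\hat q_i,x_i$, where $x_i=0$ or $x_i^2=\hat p_i+\hat q_i$. Then $\mathcal E=-\frac14\sum_ix_i^4$, and
\begin{equation}\label{eq:blocks}
(D\psi(X)Z)_{ij}=(x_i^2+x_j^2)Z_{ij}+x_ix_jZ_{ji},\qquad(\cH Z)_{ij}=(\hat p_i+\hat q_j)Z_{ij}.
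\end{equation}
Stability on the diagonal entries is equivalent to $x_i>0$ for all $i$. In that case $D\psi(X)-\cH$ acts on $(Z_{ij},Z_{ji})$ by
\[
\begin{pmatrix}\hat p_j+\hat q_i&x_ix_j\\x_ix_j&\hat p_i+\hat q_j\end{pmatrix},
\qquad\text{with determinant }(\hat p_i-\hat p_j)(\hat q_i-\hat q_j).
\]
So the stable points are the invertible ones that pair the two spectra in order. By the rearrangement inequality, they form exactly the compact set $\mathcal M$ of minimizers of $\mathcal E$. On $\mathcal M$, the value $|Y|^2=\sum_i(p_i+q_i)^2$ is constant. Also $\hat p_i+\hat q_j\ge(x_i^2+x_j^2)/(1+R)$ there,so \eqref{eq:blocks} gives $D\psi\preceq\frac32(1+R)\cH$. Equivalently,
\begin{equation}\label{eq:strong}
\nabla^2\Psi\succeq2\theta\,\cH^{-1}\quad\text{on }\mathcal M .
\end{equation}

\emph{An infinite warm-up converges.} With $s_k=3$, identity \eqref{eq:energy} shows that $(Y_k)$ is bounded and that
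\[
\mathcal E(Y_k)-\mathcal E(Y_{k+1})\ge\tfrac16|Y_{k+1}-Y_k|^2=\tfrac14\,|Y_{k+1}-Y_k|\,|\operatorname{grad}\mathcal E(Y_k)| .
\]
The function $\mathcal E$ is $C^1$ and semialgebraic, so it satisfies the \L{}ojasiewicz gradient inequality~\cite{kurdyka}. For such a function, a bounded sequence with this descent property converges~\cite{absil}. Its limit is critical by \eqref{eq:rescaled}.

\emph{Almost every limit is stable.} Let $\bar X$ be critical and not stable. In this step, norms refer to the inner product $\langle\cdot,\cH\,\cdot\rangle$. The operator $\Gamma=\cH^{-1}D\psi(\bar X)$ is self-adjoint and positive semidefinite. Let $E\ne\{0\}$ be the span of its eigenvectors with eigenvalue below $1$, and let $\nu<1$ be the largest of these eigenvalues.

Warm-up orbits obey $2\psi(X_{k+1})=3\cH X_k-\psi(X_k)$. Given $\epsilon>0$, the difference $z_k$ of two orbits that remain in a small enough closed ball around $\bar X$ satisfies
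\[
2\Gamma z_{k+1}=(3-\Gamma)z_k+\zeta_k,\qquad\|\zeta_k\|\le\epsilon(\|z_k\|+\|z_{k+1}\|).
\]
Let $u_k$ and $v_k$ be the norms of the components of $z_k$ in $E$ and $E^\perp$. Suppose $u_k\ge v_k$ and $u_k>0$, and put $w=\max(u_{k+1},v_{k+1})$. Projecting on $E$ gives $\nu w\ge u_k-\epsilon(u_k+w)$. That is, $u_k\le\nu'w$ with $\nu'=(\nu+\epsilon)/(1-\epsilon)$.

Fix $\epsilon$ with $\nu'+4\epsilon<1$. Since $|3-\mu|\le2\mu$ for $\mu\ge1$, projecting on $E^\perp$ gives $v_{k+1}\le v_k+\|\zeta_k\|\le(\nu'+4\epsilon)w<w$. Hence $u_{k+1}=w\ge u_k/\nu'$ and $u_{k+1}\ge v_{k+1}$. By induction $u_k\to\infty$, which is impossible. The closed set of points whose orbits stay in the ball therefore meets each translate of $E$ at most once. It is null by Fubini's theorem, and so is its image under $\psi$.

On each component of the invertible matrices, $S_{3/2}$ is analytic and $DS_{3/2}(\tau Y)\to-\frac12\,\mathrm{Id}$ as $\tau\to\infty$. So $S_{3/2}$ is a local diffeomorphism outside a closed null set, and preimages of null sets are null. The interiors of countably many of the above balls cover the critical points that are not stable. Hence the warm-up converges to a point of $\mathcal M$ for almost every $Y_0=(\cH W_0-F)/c$.

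\emph{Decay.} By \eqref{eq:strong} and continuity, there is a neighborhood $\mathcal O$ of $\mathcal M$ on which $\nabla^2\Psi\succeq\theta\cH^{-1}$ and any two values of $|Y|^2$ are within a factor $2$. The decay map $S_t$ is continuous and fixes $\mathcal M$ pointwise. So for small $\gamma>0$, the segment from $Y$ to $S_t(Y)$ lies in $\mathcal O$ whenever $\mathcal E(Y)\le\min\mathcal E+\gamma$. For such $Y$, \eqref{eq:energy} gives
\[
\mathcal E(S_t(Y))-\mathcal E(Y)\le\Bigl(\frac{\theta}{2(2-\theta)}-\frac\theta2\Bigr)|S_t(Y)-Y|^2\le0 .
\]
This sublevel set is thus invariant, and the warm-up enters it at a finite time $N_0$ and stays there. For $k\ge N\ge N_0$ we get $|Y_k|^2\le2|Y_N|^2$ and $|\alpha_k|=(1-\theta)^{k-N}|\alpha_N|$, which proves the claim.
\end{proof}

\section{Model Problems}\label{sec:models}

This section is analytical and reports no experiments. Let $h=1/(n+1)$, and define $D:\R^n\to\R^{n+1}$ by $(Du)_e=(u_e-u_{e-1})/h$, with $u_0=u_{n+1}=0$. The one-dimensional Dirichlet Laplacian $L_h=D^\top D$ has spectrum in $[8,4h^{-2}]$. The \emph{Poisson problem} is $\cH W=L_hW+WL_h$, where $W$ holds the grid values on the unit square.

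\subsection{Residual losses, fractional operators and variable coefficients}

\begin{proposition}\label{prop:examples}
In each of the following cases, (A1) and (A2) hold with $\kappa=\max(2,\|A\|)$ and with $K$ independent of $n$ and $\kappa$.
\begin{enumerate}
\item[(a)] $\cH=(L\otimes I+I\otimes L)^\gamma$, where $L\succeq I$ is symmetric and $\gamma>0$. Here $K$ depends only on $\gamma$.
\item[(b)] $\cH W=LW+WL+\sum_r\pm N_rWN_r$, with $L$ and finitely many $N_r$ symmetric, $\sum_rN_r^2\preceq2\vartheta L$, $0\le\vartheta<1$ and $2(1-\vartheta)L\succeq I$. Here $K=(1+\vartheta)/(1-\vartheta)$.
\item[(c)] $\cH$ is the five-point discretization of $-\partial_x(\beta(x,y)\partial_xu)-\partial_y(\beta(y,x)\partial_yu)$ with Dirichlet conditions, where $\beta\in C^\infty([0,1]^2)$, $\beta\ge1$, and $|\partial_y\beta|\le2$ on the strip $|x-y|\le h$. Here $K$ depends only on $\beta$, and $\kappa=O_\beta(n^2)$.
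\end{enumerate}
\end{proposition}

\begin{proof}
Each operator commutes with transposition. For symmetric $Z$ write $[Z]=\|A^{1/2}ZA^{-1/2}\|$. Then $\|\cL_AZ\|_A\le[Z]$. Also $\|Z\|\le[Z]$, because $\|Z\|$ is the spectral radius.

(a) Here $A=(2L)^\gamma$. In an eigenbasis of $L$, with eigenvalues $\lambda_i$,
\[
(\cH Z)_{ij}=g\bigl(\log(\lambda_i/\lambda_j)\bigr)(\cL_AZ)_{ij},\qquad g(u)=\frac{\cosh^\gamma(u/2)}{\cosh(\gamma u/2)}.
\]
The function $g$ is positive and $g-2^{1-\gamma}$ is a Schwartz function, which gives (A1). It also follows that $g(u)=\int e^{iu\xi}\,d\mu(\xi)$ for a finite signed measure $\mu$. Thus $\cH Z=\int L^{i\xi}(\cL_AZ)L^{-i\xi}\,d\mu(\xi)$. The unitaries $L^{i\xi}$ commute with $A$, so (A2) holds with the total variation of $\mu$ as constant.

(b) The matrix $A=2L+\sum\pm N_r^2$ lies between $2(1-\vartheta)L$ and $2(1+\vartheta)L$. Since $|\langle W,N_rWN_r\rangle|\le\frac12(\|N_rW\|_F^2+\|WN_r\|_F^2)$, the operator $\cH$ lies between $(1-\vartheta)\cL_{2L}$ and $(1+\vartheta)\cL_{2L}$. This gives (A1). For (A2),
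\[
\|\cH Z\|_A\le2\|L\|_A[Z]+\Bigl\|\sum_rN_r^2\Bigr\|_A\|Z\|\le\frac{1+\vartheta}{1-\vartheta}\,[Z].
\]

(c) Put $C_{ej}=\beta((e-\frac12)h,jh)$ and $\mathcal G(W)=D^\top(C\circ(DW))$, where $\circ$ is the entrywise product. The discretization is $\cH W=\mathcal G(W)+\mathcal G(W^\top)^\top$. It lies between $1$ and $\max\beta$ times the Poisson operator. Moreover
\[
u^\top Au=2\sum_e(Du)_e\Bigl(C_{ee}(Du)_e+\frac{C_{ee}-C_{e,e-1}}h\,u_{e-1}\Bigr).
\]
The difference quotient has modulus at most $2$, and $\|u\|\le\|Du\|/\sqrt8$. Hence $\frac12L_h\preceq A\preceq2(1+\max\beta)L_h$, and (A1) follows.

Because $A$ and $L_h$ are comparable, (A2) reduces to the bound
\[
\|(C\circ(DZ))L_h^{-1/2}\|\le C_\beta\|DZL_h^{-1/2}\| .
\]
Expand a smooth periodic extension of $\beta$ in a real Fourier series $\sum_r\varphi_r(x)\chi_r(y)$. Each term multiplies $DZ$ on the left by the diagonal matrix of samples of $\varphi_r$ and on the right by that of $\chi_r$. The discrete product rule gives
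\[
\|L_h^{1/2}\operatorname{diag}(\chi_r)L_h^{-1/2}\|\le\|\chi_r\|_\infty+\|\chi_r'\|_\infty .
\]
So we may take $C_\beta=\sum_r\|\varphi_r\|_\infty(\|\chi_r\|_\infty+\|\chi_r'\|_\infty)<\infty$.
\end{proof}

With $L=L_h$, case (a) contains the spectral fractional Laplacian ($\gamma<1$), the Poisson energy ($\gamma=1$), and the physics-informed residual loss $\frac12\|L_hW+WL_h-F_0\|_F^2$ ($\gamma=2$). For these problems and for case (c), $\log\kappa=O(\log n)$ when $n\ge2$. Theorem~\ref{thm:general} then gives an $\varepsilon$-solution for every right-hand side in
\[
O\bigl(\sqrt{\log n}\,\log(n/\varepsilon)\bigr)
\]
iterations. By \eqref{eq:norms}, the same count suffices for $\|W-W_*\|_F\le\varepsilon\|W_*\|_F$. In cases (b) and (c), the Hessian is in general not diagonal in any tensor-product basis.

\subsection{Comparison with entrywise methods and with the zero start}

Call a method \emph{zero-respecting} if an entry of $W_{k+1}$ can be nonzero only when that entry is nonzero in one of $W_0,\dots,W_k,G_0,\dots,G_k$. This includes gradient descent with any steps and momentum, conjugate gradients, unpreconditioned L-BFGS, Adam and AdamW. Both bounds below use the standard finite-propagation argument~\cite{nesterov}.

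\begin{proposition}\label{prop:lower}
Consider the Poisson problem.
\begin{enumerate}
\item[(a)] There is a symmetric $F$ such that every zero-respecting method started from any multiple of $I$ has $\|W_k-W_*\|_F^2\ge\frac12\|W_*\|_F^2$ for all $k\le n/12-1$.
\item[(b)] There is an $F$ such that every mode-wise method started from $W_0=0$, with arbitrary real coefficients, has $\|W_k-W_*\|_F\ge\frac1{11}\|W_*\|_F$ for all $k\le n/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $W_*$ be the all-ones matrix. Then $F$ is supported on the first and last rows and columns. By induction, $W_k$ is supported within grid distance $k$ of these and of the diagonal. That set has at most $(6k+5)n\le n^2/2$ entries.

(b) Let $v$ be a unit eigenvector of $L_h$ for its least eigenvalue $\lambda_1\le\pi^2$, and take $F=ve_1^\top$. At $W=vw^\top$ the gradient is $v((L_h+\lambda_1)w-e_1)^\top$, which has rank at most one. A mode-wise step is a multiple of it. Hence $W_k=vw_k^\top$ with $w_k$ supported on the first $k$ coordinates.

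The solution is $vw_*^\top$, where $(w_*)_j$ is proportional to $\sinh(\omega(n+1-j))$ and $\cosh\omega=1+\lambda_1h^2/2$. In particular $\omega\le\pi h$. We have $1\le\sinh x/x\le3.7$ on $(0,\pi]$, and $\sum_{i\le\lceil n/2\rceil}i^2\ge\frac18\sum_{i\le n}i^2$. So the coordinates $j>n/2$ of $w_*$ have norm at least $\|w_*\|/(3.7\sqrt8)\ge\|w_*\|/11$.
\end{proof}

Part (a) separates tilted Muon exponentially, in the number of gradients, from Adam and from Krylov methods. Part (b) shows that a polylogarithmic bound for arbitrary data cannot hold for a mode-wise method without a condition on the start.

\section{Conclusion and Future Work}

For quadratic losses satisfying (A1)--(A2), a fixed reweighting of singular values, an identity start and a predetermined scalar schedule make the iteration count polylogarithmic in the resolution. The preconditioner is carried by the oscillation of the iterate. The warm-up creates it, and the decay preserves it.

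Three questions remain open. First, Theorem~\ref{thm:generic} gives no bound on $N_0$, so we have not proved a polylogarithmic total count from a random start. Second, our bounds on the total count require the operator to commute with the exchange of its two variables, and the variable-coefficient example restricts $\partial_y\beta$ near the diagonal. Third, we do not treat nonlinear equations, nonlinear networks or noisy gradients. In those settings the oscillation would have to follow a changing Hessian or withstand perturbations.

\begin{thebibliography}{99}
\bibitem{raissi} M. Raissi, P. Perdikaris, G. E. Karniadakis. Physics-informed neural networks. \emph{J. Comput. Phys.} 378, 2019.
\bibitem{muon} K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.
\bibitem{bernstein} J. Bernstein, L. Newhouse. Old optimizer, new norm: An anthology. arXiv:2409.20325, 2024.
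\bibitem{specmuon} B. Lu, J. Zhang, G. Lin. Muon with spectral guidance: Efficient optimization for scientific machine learning. arXiv:2602.16167, 2026.
\bibitem{shen} J. Shen, J. Xu, J. Yang. The scalar auxiliary variable (SAV) approach for gradient flows. \emph{J. Comput. Phys.} 353, 2018.
\bibitem{maddison} C. J. Maddison, D. Paulin, Y. W. Teh, A. Doucet. Dual space preconditioning for gradient descent. \emph{SIAM J. Optim.} 31, 2021.
\bibitem{shumaylov} Z. Shumaylov et al. Muon is not that special: Random or inverted spectra work just as well. arXiv:2605.11181, 2026.
\bibitem{bhatia} R. Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem{higham} N. J. Higham. \emph{Functions of Matrices}. SIAM, 2008.
\bibitem{ma} J. Ma, Y. Huang, Y. Chi, Y. Chen. Preconditioning benefits of spectral orthogonalization in Muon. arXiv preprint, 2026.
\bibitem{sengupta} B. Sengupta, J. Wang, L. M. Brunswic. Equal steps, unequal curvature: Where Muon's update goes wrong. arXiv:2611.24644, 2026.
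\bibitem{gonon} A. Gonon, A.-A. Mu\c{s}at, N. Boumal. Insights on Muon from simple quadratics. arXiv:2602.11948, 2026.
\bibitem{jawanpuria} P. Jawanpuria, B. Garai, B. Mishra. Constant step sizes for Muon-type spectral optimizers on strongly convex quadratics. arXiv:2610.27747, 2026.
\bibitem{concus} P. Concus, G. H. Golub. Use of fast direct methods for the efficient numerical solution of nonseparable elliptic equations. \emph{SIAM J. Numer. Anal.} 10, 1973.
\bibitem{cohen} J. M. Cohen, A. Damian, A. Talwalkar, J. Z. Kolter, J. D. Lee. Understanding optimization in deep learning with central flows. \emph{ICLR}, 2025.
\bibitem{boyd} D. W. Boyd. The power method for $\ell^p$ norms. \emph{Linear Algebra Appl.} 9, 1974.
\bibitem{marcus} C. M. Marcus, R. M. Westervelt. Dynamics of iterated-map neural networks. \emph{Phys. Rev. A} 40, 1989.
\bibitem{young} D. Young. On Richardson's method for solving linear systems with positive definite matrices. \emph{J. Math. and Phys.} 32, 1953.
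\bibitem{lee} J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. \emph{Math. Program.} 176, 2019.
\bibitem{brockett} R. W. Brockett. Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems. \emph{Linear Algebra Appl.} 146, 1991.
\bibitem{kurdyka} K. Kurdyka. On gradients of functions definable in o-minimal structures. \emph{Ann. Inst. Fourier} 48, 1998.
\bibitem{absil} P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.} 16, 2005.
\bibitem{nesterov} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\end{thebibliography}

\end{document}
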